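\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}

\title{The Sampling Cost of Sharp Variance Bounds in Cluster Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cluster randomized trial, the sharp upper bound on the design-based variance of the treatment effect estimator depends on the distributions of the true cluster means. A subsample of fixed size does not identify these distributions. We treat the within-cluster sample sizes as design variables and find how accurately the bound can be estimated from $B$ surveyed units, over all estimators and all allocations chosen before outcomes are seen. With one bounded outcome, $S$ clusters per arm and $N$ units per cluster, the minimax error has exact order $S^{-1/2}+(\ell\log\ell/B)^{1/2}$, where $\ell=\log\min(N,B)$. An average of order $\log N\log\log N$ units per cluster therefore matches a census. With $k\ge2$ outcomes and large clusters, the rate for the bound on the total variance is $S^{-\min(1/2,2/k)}+B^{-2/(k+3)}$ up to logarithms, so matching a census has a polynomial cost. The estimators that attain these rates are conservative in expectation in every finite population.
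\end{abstract}

\section{Introduction}

Field experiments often assign treatment to villages or schools and then survey only some of the people in each. When the study covers a sizable share of the clusters of interest, cluster standard errors can overstate the uncertainty about the average treatment effect (Abadie et al., 2020, 2023). The exact variance contains the covariance between treated and control cluster means, which are never observed together. For experiments without subsampling, Aronow et al.\ (2014), building on Neyman (1923) and Robins (1988), replace this covariance by the largest value that the two marginal distributions allow.

Fang and Ridder (2025) bring this approach to two-stage sampling. They derive the exact variance and apply the bound to the \emph{estimated} cluster totals. As they point out, this target differs from the bound for the \emph{true} totals unless the within-cluster estimation error vanishes. We ask whether the bound for the true totals can be learned from small within-cluster samples, and at what cost.

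It cannot be learned if all sample sizes are small, however many clusters there are. It can be learned if they are small only on average. For one outcome we find the minimax error up to universal constants, for every number of clusters, cluster size and survey budget $B$. The budget enters at almost the parametric rate. For $k\ge2$ outcomes the bound is the value of a $k$-dimensional transport problem, and the budget enters at the rate $B^{-2/(k+3)}$. No smoothness, density or random-effects assumption is used. One consequence is that a supplementary survey of negligible relative cost yields valid Wald intervals that are asymptotically as short as those based on the true bound.

The closest work concerns the distribution of means observed with noise. Tian et al.\ (2017) and Vinayak et al.\ (2019) study a common number of binary observations per group. Liu (2027) optimizes the numbers of observations. For the whole distribution in Wasserstein-1 distance, unequal numbers improve the error from $(B\log B)^{-1/4}$ to $B^{-1/3}$. This gives the rate $B^{-1/3}$ for the scalar variance bound. Our results show that the bound is polynomially easier to estimate than the distribution.

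Our designs use multilevel Monte Carlo (Giles, 2008), with random levels as in Rhee and Glynn (2015) and antithetic differences as in Bujok et al.\ (2015). For one prescribed Lipschitz function of the mean, the standard method reaches accuracy $\varepsilon$ at cost $\varepsilon^{-2}\log^2(1/\varepsilon)$, and improvements typically use smoothness or a density condition (Giles, 2023). Lee and Valiant (2021) show that preassigned sampling pays an extra logarithm to count a rare type of coin, which is also the mechanism behind our factor $\log\ell$. The preprint arXiv:2612.50848 compares adaptive and preassigned sampling for prescribed functions of a coin's bias. The variance bound is instead an optimum over all convex functions. Our main technical work is to control this whole class at once, through a data-dependent tent expansion for $k=1$ and an entropy bound for increments of convex functions for $k\ge2$.

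We also draw on statistical optimal transport. For noiseless samples the rate is $S^{-\min(1/2,2/k)}$ up to logarithms (Chizat et al., 2020; Manole and Niles-Weed, 2024). Our multivariate lower bound follows Niles-Weed and Rigollet (2022) in reducing transport to total variation. Obtaining valid causal bounds from dual potentials fitted on a separate sample is due to Ji et al.\ (2023).

Section \ref{sec:setup} describes the design. Section \ref{sec:bound} gives the exact variance and its sharp bound. Section \ref{sec:minimax} states the minimax rates, and Section \ref{sec:est} constructs the allocations and estimators. All proofs are in the Appendix.

\section{Set up}\label{sec:setup}

The population has $C$ clusters of $N$ units each. Remark \ref{rem:size} covers unequal sizes. Unit $i$ of cluster $c$ has fixed potential outcomes $Y_{ci}(1)$ and $Y_{ci}(0)$.

\begin{assumption}
$Y_{ci}(d)\in[0,1]^k$ for all $c$, $i$ and $d$.
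\end{assumption}

Write $\theta_c(d)=N^{-1}\sum_iY_{ci}(d)$ for the cluster mean, $F_d$ for the empirical distribution of $\theta_1(d),\dots,\theta_C(d)$, and $\mu_d$ for the mean of $F_d$. The average treatment effect is $\tau=\mu_1-\mu_0$.

In the first stage, disjoint sets of $S_1$ treated and $S_0$ control clusters are drawn uniformly at random. We allow $S_1+S_0=C$ and put $S=\min(S_1,S_0)\ge2$. In the second stage, a simple random sample of $n_c$ units is drawn from each selected cluster, independently across clusters. We call the rule that produces the sizes $n_c\in\{0,\dots,N\}$ an \emph{allocation}, and $\E\sum_cn_c$ its \emph{cost}.

\begin{assumption}\label{ass:alloc}
The sizes $n_c$ may be random and may depend on the first stage, but they do not depend on the outcomes.
\end{assumption}

Both assumptions are maintained throughout. Estimators may be randomized. We write $|\cdot|$ for the Euclidean norm and $F\phi=\int\phi\,dF$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $k$.

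\section{The Exact Variance and its Sharp Bound}\label{sec:bound}

\subsection{The exact variance}

Suppose the main survey takes $n\ge2$ units per cluster. Let $\wh\mu_d$ be the average of the cluster sample means in arm $d$. The Horvitz--Thompson estimator is $\wh\tau=\wh\mu_1-\wh\mu_0$. For vectors, $\Var$ denotes the total variance, that is, the trace of the covariance matrix. As in Fang and Ridder (2025),
\begin{equation}\label{eq:var}
\Var(\wh\tau)=V_1+V_0+\frac2C\sigma_{10},\qquad
\sigma_{10}=\frac1{C-1}\sum_{c}\langle\theta_c(1)-\mu_1,\theta_c(0)-\mu_0\rangle,
\end{equation}
where $V_d=\Var(\wh\mu_d)$. The usual unbiased estimator of $V_d$ is
\[
\wh V_d=\Big(\frac1{S_d}-\frac1C\Big)s^2_{\mathrm b,d}+\frac1C\Big(\frac1n-\frac1N\Big)s^2_{\mathrm w,d}.
\]
Here $s^2_{\mathrm b,d}$ is the sample variance of the cluster sample means and $s^2_{\mathrm w,d}$ is the average within-cluster sample variance. Only $\sigma_{10}$ causes difficulty.

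\subsection{The sharp bound}

Let $\M(F_1,F_0)$ be the maximum of $\int\langle x,y\rangle\,d\pi$ over all couplings $\pi$ of $F_1$ and $F_0$. Then $\sigma_{10}\le\sigma^H$, where
\[
\sigma^H=\frac C{C-1}\big\{\M(F_1,F_0)-\langle\mu_1,\mu_0\rangle\big\}.
\]
Equality is attained by permuting the control outcomes across clusters. Hence $\Var^H=V_1+V_0+2\sigma^H/C$ is the sharp bound given the outcome distributions in the two arms. For $k=1$ we have $\M=\int_0^1F_1^{-1}F_0^{-1}$, and this is the bound of Aronow et al.\ (2014).

\begin{remark}
Applying the same formula to cluster sample means can be costly. Let $k=1$ and $S_1=S_0=C/2$, fix $n<N$, and let every cluster contain half zeros and half ones in both arms. If $w$ is the variance of a cluster sample mean, then $C\Var(\wh\tau)=C\Var^H=4w$. The plug-in covariance bound tends to $w$, so the plug-in variance bound, multiplied by $C$, tends to $6w$.
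\end{remark}

A different estimator cannot remove the problem while the sample sizes stay small.

\begin{proposition}\label{prop:fixed}
Let $k=1$, and suppose that $n_c\le n$ for all $c$, where $N\ge2n$. Then every estimator has worst-case error $\E|\wh\sigma-\sigma^H|$ at least a positive constant that depends only on $n$ and $N$.
\end{proposition}

The reason is familiar from binomial mixtures: $n$ binary outcomes reveal only $n$ moments of the cluster mean. Some clusters must therefore be sampled in depth.

\section{Minimax Analysis}\label{sec:minimax}

For a budget $B\ge2$, define
\[
\R=\inf\ \sup\ \E|\wh\sigma-\sigma^H|.
\]
The infimum is over all allocations of cost at most $B$ and all estimators. The supremum is over all populations. We call $\wh\sigma$ \emph{conservative} if $\E\wh\sigma\ge\sigma_{10}$ in every population.

\begin{theorem}\label{thm:one}
Let $k=1$ and $\ell=\log\max\{16,\min(N,B)\}$. For all $C,S_1,S_0,N$ and $B$,
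\[
\R\asymp\frac1{\sqrt S}+\sqrt{\frac{\ell\log\ell}{B}}.
\]
The upper bound is attained by a conservative estimator.
\end{theorem}

The first term is the error that remains after a census of the selected clusters. The second is the price of subsampling. In the hardest populations, the cluster means lie at about $\ell$ different dyadic distances from their median. Each distance calls for its own sample size, which gives the factor $\ell$. Each distance also holds only a share $1/\ell$ of the clusters. Telling these apart from the rest takes another factor $\log\ell$.

With several outcomes the answer changes by a power of $B$. Let $\rho_k(m)$ equal $m^{-1/2}$ for $k\le3$, $m^{-1/2}\log(2m)$ for $k=4$, and $m^{-2/k}$ for $k\ge5$.

\begin{theorem}\label{thm:many}
Let $k\ge2$. For all $C,S_1,S_0,N$ and $B$,
\[
\R\lesssim\rho_k(S)+B^{-2/(k+3)},
\]
and this bound is attained by a conservative estimator. If $N\ge B^{4/(k+3)}\log^4B$, then
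\[
\R\gtrsim S^{-1/2}+\frac{S^{-2/k}}{\log^{3/2}S}+\frac{B^{-2/(k+3)}}{\log^{3/2}B}.
\]
\end{theorem}

To see where the exponent comes from, suppose that the treated means lie within $\varepsilon$ of a hyperplane. At accuracy $\varepsilon$, the bound can depend separately on $\varepsilon^{-(k-1)/2}$ patches of that hyperplane. Learning on which side of it one cluster lies takes $\varepsilon^{-2}$ units. The total is $\varepsilon^{-(k+3)/2}$. Table \ref{tab} restates both theorems as the average sample size needed to match a census.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\hline\hline
Number of outcomes $k$&1&2&3&4&$\ge5$\\
\hline
Units per cluster $B/S$&$\ell\log\ell$&$S^{1/4}$&$S^{1/2}$&$S^{3/4}$&$S^{3/k}$\\
\hline
\end{tabular}
\caption{Average sample size that is necessary and sufficient for the census rate. The first entry is exact up to constants, with $\ell\asymp\log\max\{16,\min(N,S)\}$. The others hold up to logarithms in large clusters.}\label{tab}
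\end{table}

The polynomial cost concerns joint statements about the outcomes. Separate intervals for each outcome need only Theorem \ref{thm:one}, and one allocation serves them all.

\begin{remark}\label{rem:size}
The upper bounds extend to known unequal sizes $N_c$ with mean $\bar N$, with the scaled totals $\bar N^{-1}\sum_iY_{ci}(d)$ in place of $\theta_c(d)$. Add fictitious units with outcome zero until every cluster has size $N'$, the least power of two that is at least $\max_cN_c$. These units cost nothing to observe. The scaled totals are $N'/\bar N$ times the new cluster means, so the error bounds grow by a factor of at most $4(\max_cN_c/\bar N)^2$. For the same reason, we assume in all constructions that $N$ is a power of two.
\end{remark}

\section{Estimators of the Sharp Bound}\label{sec:est}

Let $\K$ be the class of convex functions on $[0,1]^k$ that vanish at the origin and are nondecreasing and 1-Lipschitz in each coordinate. Put $\kappa(\phi,\psi)=\max_{x,y}\{\langle x,y\rangle-\phi(x)-\psi(y)\}$. By Lemma \ref{lm:dual},
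\begin{equation}\label{eq:dual}
\M(F_1,F_0)=\min_{\phi,\psi\in\K}\{F_1\phi+F_0\psi+\kappa(\phi,\psi)\}.
\end{equation}
It is thus enough to estimate each $F_d$ in the distance $\|\wh F-F\|_\K=\sup_{\phi\in\K}|\wh F\phi-F\phi|$.

Consider a group of $m$ clusters from one arm, and let $F^m$ be the empirical distribution of their true means. Put the units of each cluster in random order, and let $\bar y_{cl}$ be the mean of the first $2^l$. Draw independent indicators $I_{cl}$ with means $q_l$. Survey the first unit of every cluster, and the first $2^l$ units whenever $I_{cl}=1$. The multilevel estimator is
\begin{equation}\label{eq:ladder}
\wh F\phi=\frac1m\sum_c\Big[\phi(\bar y_{c0})+\sum_{l=1}^L\frac{I_{cl}}{q_l}\{\phi(\bar y_{cl})-\phi(\bar y_{c,l-1})\}\Big].
\end{equation}

\begin{proposition}\label{prop:group}
For any fixed group of $m$ clusters the following hold, in each case with $\E\wh F\phi\ge F^m\phi$ for all $\phi\in\K$.
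\begin{enumerate}
\item[(i)] Let $k=1$, $L=\lfloor\log_2\min(m,N)\rfloor$ and $q_l=\min(1,L2^{-l})$. Then \eqref{eq:ladder} costs at most $m(1+L^2)$, and $\E\|\wh F-F^m\|_\K\le3/\sqrt m$.
\item[(ii)] Let $k=1$, with $L$ as in (i). There are an allocation of cost $\lesssim m(1+L)\log(2+L)$ and an estimator with $\E\|\wh F-F^m\|_\K\lesssim1/\sqrt m$.
\item[(iii)] Let $k\ge2$ and $B_0\ge m$. For suitable $L$ and $q_l$, \eqref{eq:ladder} costs at most $3B_0$, and $\E\|\wh F-F^m\|_\K\lesssim B_0^{-2/(k+3)}$.
\end{enumerate}
\end{proposition}

Part (ii) uses a small pilot sample to locate the places where cluster means accumulate, and suppresses sampling noise near those places. Its constants are large, so part (i) is the more practical design.

To estimate $\sigma^H$, draw two disjoint random groups of $m\le S/2$ clusters from each arm. Apply Proposition \ref{prop:group} to each group independently, obtaining $\wh F_d'$ from the first groups and $\wh F_d''$ from the second. Choose $\wh\phi,\wh\psi\in\K$ to minimize $\wh F_1'\phi+\wh F_0'\psi+\kappa(\phi,\psi)$ to within $1/m$. Let $\check\mu_d$ be the average of one random unit from each cluster of the second group. All three designs observe such a unit. Set
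\[
\wh\M=\wh F_1''\wh\phi+\wh F_0''\wh\psi+\kappa(\wh\phi,\wh\psi),\qquad
\wh\sigma^H=\wh\M-\langle\check\mu_1,\check\mu_0\rangle .
\]

\begin{proposition}\label{prop:cons}
The estimator $\wh\sigma^H$ is conservative. If $\varepsilon$ is the error bound in Proposition \ref{prop:group}, then $\E|\wh\sigma^H-\sigma^H|\lesssim\varepsilon+\rho_k(m)$.
\end{proposition}

For inference, keep the main survey for $\wh\tau$ and $\wh V_d$, and compute $\wh\sigma^H$ from a supplementary survey with budget $B$. Then $\wh\Var{}^H=\wh V_1+\wh V_0+2\wh\sigma^H/C$ satisfies $\E\wh\Var{}^H\ge\Var(\wh\tau)$ in every finite population.

\begin{corollary}\label{cor}
Let $k=1$ and use the estimator of Theorem \ref{thm:one}. Suppose that $C\to\infty$ and $B\to\infty$, and that $S/C$ and $C\Var(\wh\tau)$ stay bounded away from zero. Then $\wh\Var{}^H/\Var^H\to1$ in probability. The interval $\wh\tau\pm z_{1-\alpha/2}(\wh\Var{}^H)_+^{1/2}$ has asymptotic coverage at least $1-\alpha$.
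\end{corollary}

Since $B=o(C)$ is allowed, the supplement can be a vanishing fraction of the main survey.

\section{Conclusion}

The loss of identification under two-stage sampling is a consequence of keeping every within-cluster sample small. With unequal sample sizes, the sharp bound for one outcome can be estimated at the census rate from about logarithmically many units per cluster on average. For several outcomes jointly, the cost is polynomial, with the exponents in Table \ref{tab}.

For $k\ge2$, our bounds differ by logarithms and we have not determined the rate in small clusters. The lower bounds also rely on Assumption \ref{ass:alloc}. Surveys that choose whom to interview in response to earlier answers may do better.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abadie, A., Athey, S., Imbens, G., and Wooldridge, J. (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88, 265--296.

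Abadie, A., Athey, S., Imbens, G., and Wooldridge, J. (2023). When should you adjust standard errors for clustering? \emph{Q. J. Econ.} 138, 1--35.

Aronow, P., Green, D., and Lee, D. (2014). Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.} 42, 850--871.

Bronshtein, E. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 393--398.

Bujok, K., Hambly, B., and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodol. Comput. Appl. Probab.} 17, 579--604.

Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X., and Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}.

Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 290--330.

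Fang, Y. and Ridder, G. (2025). The exact variance of the average treatment effect estimator in cluster randomized controlled trials. arXiv preprint.

Giles, M. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.

Giles, M. (2023). MLMC techniques for discontinuous functions. arXiv:2301.02882.

Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Lee, J. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}.

Liu, Y. (2027). Replication counts for estimating a distribution of means. arXiv:2612.50815.

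Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34, 1108--1135.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990), 465--472.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28, 2663--2688.

Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

Robins, J. (1988). Confidence intervals for causal parameters. \emph{Stat. Med.} 7, 773--785.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. \emph{NeurIPS}.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

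Vinayak, R., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{ICML}.

\emph{Where curvature matters in adaptive estimation of nested expectations} (2027). arXiv:2612.50848.
\par}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proof}

We first record two facts used in the lower bounds. By symmetry between the arms, assume there that $S_1=S\le C/2$. Fix an allocation and an estimator, with worst-case error $R$. Take two priors on populations under which the data have laws within total variation distance $1/2$. If $\E|\sigma^H-\gamma_i|\le\eta$ under prior $i$ for constants $\gamma_0,\gamma_1$, then integrating the triangle inequality against the common part of the two laws gives
\begin{equation}\label{eq:lecam}
R\ge|\gamma_0-\gamma_1|/4-\eta .
\end{equation}

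For $k=1$ we use priors of the following form. The control outcomes are all one in $C'=\lfloor C/2\rfloor$ fixed clusters and all zero elsewhere. The lists of treated outcomes are i.i.d.\ across clusters, and $\bar F$ is the law of a treated cluster mean. Define
\[
\Psi(\bar F)=\int_{1/2}^1\bar F^{-1}-\frac12\int_0^1\bar F^{-1}.
\]
This equals $\frac12\int|x-\frac12|\,d\bar F$ when $\bar F$ is symmetric about $\frac12$. We claim that if two such priors give data laws within total variation distance $1/2$, then
\begin{equation}\label{eq:two}
R\gtrsim|\Psi(\bar F)-\Psi(\bar F')|.
\end{equation}

We have $\frac{C-1}C\sigma^H=\int_{1-C'/C}^1F_1^{-1}-\frac{C'}C\int_0^1F_1^{-1}$ and $\E\int|F_1^{-1}-\bar F^{-1}|=\E\int|F_1-\bar F|\le C^{-1/2}$. So \eqref{eq:lecam} applies with $\eta\lesssim C^{-1/2}$, and it remains to show $R\gtrsim C^{-1/2}$.

Let each treated list be all ones with probability $1/4$ and all zeros otherwise. Given the complete lists of the clusters in the treated arm, the number $X$ of all-one lists is a constant plus a $\mathrm{Bin}(C-S,1/4)$ variable. Also $(C-1)\sigma^H=f(X)$, where $f(X)=\min(X,C')-C'X/C$. The function $f$ has two monotone branches, with steps of size at least $1/3$. Each value of $X$ has conditional probability $\lesssim C^{-1/2}$. So $f(X)$ lies within $u$ of any given number with probability $\lesssim(1+u)C^{-1/2}$. Taking $u$ to be a small multiple of $\sqrt C$ gives $R\gtrsim C^{-1/2}$ for large $C$. For bounded $C$, use that two consecutive values of $X$ each have probability at least $4^{-C}$. This proves \eqref{eq:two}.

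\begin{proof}[Proof of Proposition \ref{prop:fixed}]
On the grid $\{0,1/N,\dots,1\}$, the function $|x-\frac12|$ is not a polynomial of degree at most $n$. Such a polynomial would agree with $\frac12-x$ at $n+1$ points, and hence everywhere. So some signed measure on the grid annihilates these polynomials but not $|x-\frac12|$. Adding its reflection makes it symmetric about $\frac12$. Its normalized positive and negative parts $\bar F,\bar F'$ have the same first $n$ moments and different values of $\Psi$.

Draw a mean $\theta$ from either law and place $N\theta$ ones at random among the $N$ units, with zeros elsewhere. The probability of any pattern of at most $n$ outcomes is a polynomial in $\theta$ of degree at most $n$. The two data laws therefore coincide, and \eqref{eq:two} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{Upper bound.} Use Propositions \ref{prop:group}(ii) and \ref{prop:cons} with
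\[
m=\min\{\lfloor S/2\rfloor,\lfloor B/(A\ell\log\ell)\rfloor\}.
\]
For a large enough constant $A$, the four groups together cost at most $B$. If $m=0$, the claimed rate exceeds a positive constant, and the conservative estimate $\wh\sigma=1$ suffices.

\emph{Lower bound.} Let $m=\min(S,B)$. Make each treated list all ones with probability $p$ and all zeros otherwise, where $p=\frac14$ or $p=\frac14+\frac1{4\sqrt m}$. Then $\Psi=p/2$. The expected number of treated clusters visited is at most $m$, so the Kullback--Leibler divergence of the second data law from the first is at most $1/3$. Pinsker's inequality and \eqref{eq:two} give $R\gtrsim S^{-1/2}+B^{-1/2}$. This completes the proof when $J=\lfloor\frac14\log_2\min(N,B)\rfloor$ is less than $3$.

Now let $J\ge3$, so that $J\asymp\ell$. Each cluster draws a number $z$, and its treated outcomes are i.i.d.\ Bernoulli with mean $(1+z)/2$. Let $r_j=2^{-j}$ and let $\pi_j$ be uniform on $\{-r_j,r_j\}$. The two laws of $z$ are
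\[
P=\frac12\delta_0+\frac1{2J}\sum_{j=1}^J\pi_j,\qquad
Q=P+\epsilon\sum_{j=1}^J\frac{\pi_j-\delta_0}{r_j},\qquad
\epsilon=\epsilon_0\sqrt{\frac{\log J}{JB}}.
\]
Since $2^J\le B^{1/4}$, $Q$ is a probability measure when $\epsilon_0\le1/4$. Under $\pi_j$ we have $\E|\theta-\frac12|\ge r_j/2$. Under $\delta_0$ we have $\E|\theta-\frac12|\le1/(2\sqrt N)\le r_j/4$. So the two values of $\Psi$ differ by at least $\epsilon J/8\asymp\epsilon_0\sqrt{\ell\log\ell/B}$.

Consider $n$ units from one cluster. Let $\E_0$ denote expectation under $z=0$, and let $\mathcal L_j$ be the likelihood ratio of the mixture over $\pi_j$ to $z=0$. The divergence of the $Q$-mixture from the $P$-mixture is at most
\[
\chi_n^2=\epsilon^2\,\E_0\frac{\{\sum_jr_j^{-1}(\mathcal L_j-1)\}^2}{\frac12+\frac1{2J}\sum_j\mathcal L_j}.
\]
Put $u=\frac12\log J$ and $\mathcal A=\{j:nr_j^2>u\}$. We split the sum in the numerator into three parts. By Cauchy--Schwarz and geometric summation,
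\[
\E_0\frac{(\sum_{\mathcal A}r_j^{-1}\mathcal L_j)^2}{\frac1{2J}\sum_j\mathcal L_j}\le2J\sum_{\mathcal A}r_j^{-2}\lesssim\frac{nJ}u,
\qquad\Big(\sum_{\mathcal A}r_j^{-1}\Big)^2\le\frac{4n}u .
\]
For $j\notin\mathcal A$,
\[
\E_0(\mathcal L_j-1)^2=\tfrac12\{(1+r_j^2)^n+(1-r_j^2)^n\}-1\le\cosh(nr_j^2)-1\le n^2r_j^4e^u.
\]
Minkowski's inequality then gives
\[
\E_0\Big\{\sum_{j\notin\mathcal A}r_j^{-1}(\mathcal L_j-1)\Big\}^2\le4nue^u=2n\sqrt J\log J .
\]
The denominator is at least $\frac12$, so $\chi_n^2\lesssim\epsilon^2nJ/\log J$ for every $n$. Given the allocation, divergences add across clusters. The total is $\lesssim\epsilon^2BJ/\log J=\epsilon_0^2$. For a small constant $\epsilon_0$, Pinsker's inequality and \eqref{eq:two} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
\emph{Upper bound.} Use Propositions \ref{prop:group}(iii) and \ref{prop:cons} with $B_0=B/12$ and $m=\min(\lfloor S/2\rfloor,\lfloor B_0\rfloor)$. Then $\rho_k(m)\lesssim\rho_k(S)+B^{-2/(k+3)}$. If $m=0$, use $\wh\sigma=k$.

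\emph{Lower bound.} Setting all but one coordinate to zero, Theorem \ref{thm:one} gives $R\gtrsim S^{-1/2}+B^{-1/2}$. We may therefore assume that $S$ and $B$ exceed any fixed constant. The second term of the claimed bound needs proof only for $k\ge5$. The third needs proof only for $B\le S^{(k+3)/k}$, since otherwise it is smaller than the second. One construction handles both.

\emph{The priors.} Take an even $T\ge4$ and an integer $G$ with $GT\le C$. Form boxes $(j,i)$, with $j\le G$ and $i\le T$, and place $\lfloor C/(GT)\rfloor$ clusters in each, uniformly at random. The boxes hold a fraction $\beta\ge\frac12$ of the clusters. Let $e$ be the last coordinate vector. For points $u_0,\dots,u_G$ and numbers $a,b>0$ chosen below, a cluster in box $(j,i)$ has means
\begin{equation}\label{eq:box}
\theta_c(1)=u_j+a\zeta_{ji}e,\qquad\theta_c(0)=u_j+b(-1)^ie .
\end{equation}
The remaining clusters have means $u_0+ae$ and $u_0+be$. The sign vectors $\zeta_j\in\{-1,1\}^T$ are independent. They are uniform subject to $\prod_i\zeta_{ji}=1$ under the first prior, and subject to $\prod_i\zeta_{ji}=-1$ under the second.

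\emph{Separation.} We will choose the points so that a treated and a control mean with different $j$ are at distance at least $a+b$. With the same $j$, the squared distance is $(a-b)^2$ for equal signs and $(a+b)^2$ for opposite signs. An optimal coupling thus stays within each $j$ and matches as many signs as possible. Its mean squared distance is $(a-b)^2+2ab\beta G^{-1}\sum_j|\bar\zeta_j|$, where $\bar\zeta_j=T^{-1}\sum_i\zeta_{ji}$. Expanding the square gives
\[
\frac{C-1}C\sigma^H=g(\zeta)-\frac{ab\beta}G\sum_j|\bar\zeta_j|,
\]
where $g$ is affine, with coefficients $\lesssim a/(GT)$ on the signs. Hence $\sigma^H$ has standard deviation $\lesssim a/\sqrt G$ under each prior, and $g(\zeta)$ has the same mean under both.

Let $\Sigma_T$ be a sum of $T$ independent fair signs $\zeta_i$. The two prior means of $|\bar\zeta_j|$ differ by
\[
\frac2T\Big|\E\Big[|\Sigma_T|\prod_i\zeta_i\Big]\Big|=\frac2T\Pr(\Sigma_{T-2}=0)\gtrsim T^{-3/2}.
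\]
For the equality, average over the last two signs and use $\frac14(|x+2|-2|x|+|x-2|)=\one\{x=0\}$ for even $x$. So the prior means of $\sigma^H$ differ by $\gtrsim abT^{-3/2}$.

\emph{Distance between the data laws.} Reveal the boxes along with the data. Let $P_{ji}^\pm$ be the law of the treated observations from box $(j,i)$ when $\zeta_{ji}=\pm1$, and let $t_{ji}$ be the total variation distance between them. For a given $j$, the two mixtures differ by $2^{1-T}\bigotimes_i(P_{ji}^+-P_{ji}^-)$. Given the boxes and the allocation, the data laws are therefore within $\sum_j\prod_it_{ji}$.

In both cases below, $t_{ji}$ depends only on the treated sample sizes in the box. Given the allocation and the unlabeled boxes, the labels $(j,i)$ are uniformly random, by Assumption \ref{ass:alloc}. Maclaurin's inequality bounds the conditional mean of $\prod_it_{ji}$ by $\bar t^{\,T}$, where $\bar t$ is the average over all boxes. The total variation distance is thus at most
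\begin{equation}\label{eq:tv}
\Pr(\bar t>2/3)+G(2/3)^T.
\end{equation}

\emph{The second term.} Take $T=4\lceil\log S\rceil$ and $G=\lfloor2S/T\rfloor$, so that $3S/2\le GT\le C$. Choose $u_j\in[\frac14,\frac34]^k$ with separation $h\asymp G^{-1/k}$, and let $a=b=h/4$. Every unit has the outcomes \eqref{eq:box} of its cluster. At most $S$ boxes contain a treated cluster, so $\bar t\le2/3$ and \eqref{eq:tv} is below $\frac12$. For $k\ge5$, $a/\sqrt G$ is negligible relative to $abT^{-3/2}$. By \eqref{eq:lecam}, $R\gtrsim S^{-2/k}\log^{-3/2}S$.

\emph{The third term.} Take $T=4\lceil\log B\rceil$ and $G=\lceil B^{(k-1)/(k+3)}\rceil$, so that $GT\le B^{k/(k+3)}\le S$. Choose $u_j\in[0,1]^{k-1}\times\{\frac12\}$ with separation $h\asymp G^{-1/(k-1)}$. Let $b=\frac12$ and $a=h^2/4\asymp B^{-2/(k+3)}$. The distance requirement holds because $h^2\ge4ab$.

The last coordinates of the treated outcomes in box $(j,i)$ are now independent Bernoulli variables with mean $\frac12+a\zeta_{ji}$. All other outcomes are constant within clusters. The realized means differ from \eqref{eq:box}, but this changes $\sigma^H$ by $\lesssim N^{-1/2}$ in expectation.

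If $B_{ji}$ treated units are observed in a box, Pinsker's inequality gives $t_{ji}\lesssim a\sqrt{B_{ji}}$. With probability at least $7/8$ we have $\sum B_{ji}\le8B$, and then
\[
\bar t\lesssim a\sqrt{B/(GT)}\lesssim T^{-1/2}.
\]
So \eqref{eq:tv} is below $\frac12$. Both $a/\sqrt G$ and $N^{-1/2}\lesssim a/\log^2B$ are negligible relative to $aT^{-3/2}$. By \eqref{eq:lecam}, $R\gtrsim B^{-2/(k+3)}\log^{-3/2}B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:group}]
Given the orderings, \eqref{eq:ladder} has mean $m^{-1}\sum_c\phi(\bar y_{cL})$. By Jensen's inequality, its expectation is at least $F^m\phi$. Uniformly over $\K$, this conditional mean differs from $F^m\phi$ by at most $m^{-1}\sum_c|\bar y_{cL}-\theta_c|_1$. We call this the truncation error. Its expectation is at most $k2^{-L/2-1}$, and it vanishes if $2^L=N$. Each coordinate of $\xi_{cl}=\bar y_{cl}-\bar y_{c,l-1}$ has second moment at most $2^{-l-1}$.

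For $k=1$, every $\phi\in\K$ is a mixture of the functions $\phi_t(x)=(x-t)_+$, $t\in[0,1]$. It suffices to define and bound the estimator on these functions.

\medskip\noindent\emph{Part (i).} The cost bound is immediate, and the truncation error has mean at most $m^{-1/2}$. Write
\[
\phi_t(\bar y_{cl})-\phi_t(\bar y_{c,l-1})=\xi_{cl}\int_0^1\one\{\bar y_{c,l-1}+u\xi_{cl}>t\}\,du .
\]
Fix $u$ and the orderings, and sort the pairs $(c,l)$ by $\bar y_{c,l-1}+u\xi_{cl}$. The supremum over $t$ becomes a maximum of partial sums of the independent centered variables $(I_{cl}/q_l-1)\xi_{cl}$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\E\sup_t\Big|\frac1m\sum_{c,l}\Big(\frac{I_{cl}}{q_l}-1\Big)\{\phi_t(\bar y_{cl})-\phi_t(\bar y_{c,l-1})\}\Big|
\le2\Big\{\frac1m\sum_l\frac{q_l^{-1}-1}{2^{l+1}}\Big\}^{1/2}.
\end{equation}
The right side is at most $\sqrt{2/m}$.

\medskip\noindent\emph{Part (ii).} By (i), we may assume that $L$ exceeds a fixed constant. Put
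\[
H=\lceil16\log_2L\rceil,\qquad J=L-H\ge1,\qquad\lambda=48\log L .
\]
We draw several random samples in each cluster and charge for each separately. None depends on the outcomes, and their union is a simple random sample given its size.

\emph{Step 1: the top levels.} Call the first $2^J$ units of cluster $c$ its frame. Let $x_c=\bar y_{cJ}$, and let $\nu$ be the empirical distribution of the $x_c$. Let $U(t)$ be the contribution of levels $J<l\le L$ to \eqref{eq:ladder} for $\phi_t$, with $q_l=\min(1,H2^{-l})$. This costs at most $mH^2\lesssim mL$. By \eqref{eq:doob} and the truncation bound,
\[
\E\sup_t|U(t)+\nu\phi_t-F^m\phi_t|\le3/\sqrt m,\qquad\E\{U(t)+\nu\phi_t\}\ge F^m\phi_t .
\]
We now condition on the frames. It remains to estimate $\nu\phi_t$ with nonnegative bias and uniform error $\lesssim m^{-1/2}$, and to add the result to $U(t)$.

\emph{Step 2: a tree of intervals.} Draw $2^H$ pilot clusters with replacement and observe their whole frames, at cost $2^L\le m$. The pilot values $x_c$ are i.i.d.\ from $\nu$. Let $D$ be the Kolmogorov distance between their empirical distribution and $\nu$. By Lemma \ref{lm:classical}(d), $\E D^2\le2^{-H}\le L^{-16}$.

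Generation $0$ consists of the open interval $(0,1)$. Split each interval $v=(a,b)$ into $(a,z)$ and $(z,b)$. Here $z$ is a median of the pilot values in $v$, or the midpoint if there are none. An interval of generation $g$ contains at most $2^{H-g}$ pilot values. Hence
\begin{equation}\label{eq:tree}
\nu(v)\le2^{-g}+2D,\qquad b-a\le2^{H+1-g}.
\end{equation}
Attach to $v$ the 1-Lipschitz tent
\[
\Lambda_v(x)=\frac{\{\min(x,z)-a\}\{b-\max(x,z)\}}{b-a}\,\one\{x\in v\}.
\]
Inserting the knot $z$ lowers the piecewise linear interpolant of $\phi_t$ by $\alpha_v(t)\Lambda_v$, where $\alpha_v(t)=\Lambda_v(t)/\Lambda_v(z)\in[0,1]$. In each generation, at most one $\alpha_v(t)$ is nonzero. After all generations $g\le H+\lceil\log_2m\rceil$ have been split, the interpolant is
\begin{equation}\label{eq:tent}
(1-t)x-\sum_v\alpha_v(t)\Lambda_v(x).
\end{equation}
It lies between $\phi_t$ and $\phi_t+1/m$.

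\emph{Step 3: unbiased estimates of the tents.} Let $r_l=(\lambda2^{-l})^{1/2}$. For $0\le l<J$, define
\[
\Lambda_v^l(x)=\begin{cases}0,&x\notin(a+r_l,b-r_l),\\ \Lambda_v(z),&x\in(a+r_l,b-r_l)\text{ and }|x-z|\le r_l,\\ \Lambda_v(x),&\text{otherwise},\end{cases}
\]
and put $\Lambda_v^J=\Lambda_v$. Then $|\Lambda_v^l-\Lambda_v|\le r_l$, and $\Lambda_v^0=0$ because $r_0\ge1$.

Put each frame in a fresh random order. Let $w_{cl}$ be the mean of its first $2^l$ units, and let $w'_{cl}$ be the mean of the next $2^l$. For $1\le l\le J$, draw independent indicators $I_{cl}$ with means $q_l=\min(1,r_l^2)$, and set
\[
\Delta_{cvl}=\Lambda_v^l(w_{cl})-\tfrac12\{\Lambda_v^{l-1}(w_{c,l-1})+\Lambda_v^{l-1}(w'_{c,l-1})\},\qquad
Z_{cv}=\sum_{l=1}^J\frac{I_{cl}}{q_l}\Delta_{cvl}.
\]
The same observations serve all $v$, and with $w_{c0}$ they cost at most $m(1+J\lambda)$. Condition on the pilot. The means telescope and $w_{cJ}=x_c$, so $\E Z_{cv}=\Lambda_v(x_c)$. We estimate $\nu\phi_t$ by
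\[
\frac1m\sum_c\Big\{(1-t)w_{c0}-\sum_v\alpha_v(t)Z_{cv}\Big\}.
\]
By \eqref{eq:tent}, the bias lies in $[0,1/m]$. The linear term has error $\lesssim m^{-1/2}$. With $e_v=m^{-1}\sum_c(Z_{cv}-\E Z_{cv})$, it remains to prove
\begin{equation}\label{eq:goal}
\sum_g\E\max_{v\text{ in generation }g}|e_v|\lesssim m^{-1/2}.
\end{equation}

\emph{Step 4: few levels contribute to each tent.} Let $\eta_{cl}=\max(|w_{c,l-1}-x_c|,|w'_{c,l-1}-x_c|)$. Since $w_{cl}$ is the average of these two means, $|\Delta_{cvl}|\le\min(1,3r_l+\eta_{cl})$. Let $\mathcal E_c$ be the event that $\eta_{cl}\le r_l/2$ for all $l\le J$. By Lemma \ref{lm:classical}(a),
\[
\|\eta_{cl}\|_4\lesssim r_l,\qquad1-\Pr(\mathcal E_c)\le4Je^{-\lambda/4}\le4L^{-11}.
\]

Suppose that $\mathcal E_c$ holds. The three means in $\Delta_{cvl}$ are then within $r_l/2$ of $x_c$. If $x_c\notin v$, all $\Delta_{cvl}$ vanish. If $x_c\in v$, call $l$ critical when $l=J$ or when one of the knots $a,z,b$ is at a distance in $(r_l/2,2r_l]$ from $x_c$. There are at most $13$ critical levels.

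At any other level, each knot is either \emph{near}, that is, within $r_l$ of all three means, or farther than $r_{l-1}$ from all three, with the means on the same side of it as $x_c$. If $a$ or $b$ is near, the three function values in $\Delta_{cvl}$ are zero. Otherwise, if $z$ is near, they all equal $\Lambda_v(z)$. If no knot is near, they are values of one affine function. In each case $\Delta_{cvl}=0$. At critical levels $\Delta_{cvl}^2\le16q_l$. Therefore
\begin{equation}\label{eq:good}
\E[Z_{cv}^2\one_{\mathcal E_c}]\lesssim\one\{x_c\in v\}.
\end{equation}

\emph{Step 5: summing over generations.} Fix a generation $g$ and let $W_c=\sum_v|Z_{cv}|$, summed over its intervals. These are disjoint, so for each $l$ at most three of the $\Delta_{cvl}$ are nonzero. Thus $W_c\le3\sum_l(3r_l+\eta_{cl})I_{cl}/q_l$. Since $q_l\ge2^{-l}$ and $2^J\le mL^{-16}$, the inequalities of Minkowski and H\"older give
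\[
\|W_c(1-\one_{\mathcal E_c})\|_2\lesssim L\sqrt\lambda\,L^{-11/4}\lesssim L^{-1},\qquad
\E W_c^4\lesssim\lambda^22^J\lesssim mL^{-4}.
\]
Let $s_v^2=m^{-1}\sum_c\E Z_{cv}^2$. By \eqref{eq:good}, $s_v^2\lesssim\nu(v)+\beta_v$, where $\beta_v\ge0$ and $\sum_v\beta_v\lesssim L^{-2}$. Independence across clusters yields
\[
\sum_v\E e_v^4\le\frac3{m^2}\sum_vs_v^4+\frac{16}{m^4}\sum_c\E W_c^4\lesssim\frac{\max_v\nu(v)+L^{-4}}{m^2}.
\]
Take fourth roots, use \eqref{eq:tree}, and average over the pilot. This gives
\[
\E\max_v|e_v|\lesssim m^{-1/2}(2^{-g/4}+L^{-1}),
\]
whose sum over $g\le L$ is $\lesssim m^{-1/2}$.

For $g>L$, \eqref{eq:tree} gives $|\Delta_{cvl}|\le2^{H+1-g}$, so $\|W_c\|_2\lesssim2^{H+J/2-g}\le2^{L-g}$. Then $\E\max_v|e_v|\le(\sum_v\E e_v^2)^{1/2}\lesssim m^{-1/2}2^{L-g}$. This proves \eqref{eq:goal}. The total cost is at most $m(H^2+2+J\lambda)\lesssim mL\log L$.

\medskip\noindent\emph{Part (iii).} Put $\varepsilon=B_0^{-2/(k+3)}$, $L^*=\lceil2\log_2(1/\varepsilon)\rceil$ and $L=\min(L^*,\log_2N)$. For level $l$, write $j=1+L^*-l$ and take $q_l=\min\{1,B_02^{-l}/(mj^2)\}$. The cost is at most $m+B_0\sum_jj^{-2}\le3B_0$. The truncation error has mean $\lesssim\varepsilon$.

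A level with $q_l=1$ equals its conditional mean. Consider any other level. Let $T=\sum_cI_{cl}$, so that $m_l=\E T=B_02^{-l}j^{-2}$. Define $r$ by $Tr^2=\sum_cI_{cl}|\xi_{cl}|_1^2$, so that $\E[Tr^2]\lesssim m_l2^{-l}$. By symmetrization and Lemma \ref{lm:incr}, for any $\eta>0$ the expected supremum over $\K$ of the centered contribution of this level is
\[
\lesssim\frac1{m_l}\E\big[T\eta+T^{1/8}(Tr^2)^{3/8}\eta^{-(k-2)/4}\big]
\lesssim\eta+m_l^{-1/2}2^{-3l/8}\eta^{-(k-2)/4}.
\]
The second step is Jensen's inequality. Take $\eta=\varepsilon j^{-2}$. Since $2^l\lesssim\varepsilon^{-2}2^{-j}$ and $B_0^{-1/2}=\varepsilon^{(k+3)/4}$, the bound is $\lesssim\varepsilon(j^{-2}+j^{k/2}2^{-j/8})$. Its sum over $j\ge1$ is $\lesssim\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Condition on the two first groups and their data, which fixes $\wh\phi$ and $\wh\psi$. Each second group is then a simple random sample from the other $C-2m$ clusters. By Proposition \ref{prop:group}, the conditional mean of $\wh\M$ is at least the average over those clusters of
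\[
\wh\phi(\theta_c(1))+\wh\psi(\theta_c(0))+\kappa(\wh\phi,\wh\psi)\ge\langle\theta_c(1),\theta_c(0)\rangle .
\]
Those clusters form a uniformly random subset of the population. Also, $\check\mu_1$ and $\check\mu_0$ come from disjoint random groups. Hence
\[
\E\wh\sigma^H\ge\frac1C\sum_c\langle\theta_c(1),\theta_c(0)\rangle-\frac1{C(C-1)}\sum_{c\ne c'}\langle\theta_c(1),\theta_{c'}(0)\rangle=\sigma_{10}.
\]
By \eqref{eq:dual} and the choice of $\wh\phi,\wh\psi$,
\[
|\wh\M-\M(F_1,F_0)|\le\frac1m+\sum_d\big(2\|\wh F_d'-F_d\|_\K+\|\wh F_d''-F_d\|_\K\big).
\]
For a random group, Lemma \ref{lm:classical}(a)--(c) and symmetrization give
\[
\E\|F^m-F_d\|_\K\lesssim\inf_{0<\eta\le k}\Big(\eta+m^{-1/2}\int_\eta^ku^{-k/4}\,du\Big)\lesssim\rho_k(m).
\]
Finally, $\E|\check\mu_d-\mu_d|\lesssim m^{-1/2}$, and the factor $C/(C-1)$ contributes an error $\lesssim1/C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
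The outcomes are bounded, so $C(\wh V_d-V_d)\to0$ in probability by Chebyshev's inequality. Theorem \ref{thm:one} and $\Var^H\ge\Var(\wh\tau)$ then give the first claim.

Let $\bar\tau$ be $\wh\tau$ computed from the true means of the selected clusters. Pass to a subsequence on which $C\Var(\bar\tau)\to v_1$ and $C\Var(\wh\tau-\bar\tau)\to v_2$. The estimator $\bar\tau$ is a permutation sum with entries $O(1/C)$. By Lemma \ref{lm:classical}(e), $\sqrt C(\bar\tau-\tau)$ converges to $\mathcal N(0,v_1)$; the case $v_1=0$ is immediate. Given the first stage, $\sqrt C(\wh\tau-\bar\tau)$ is a sum of independent centered terms of size $O(C^{-1/2})$, and its conditional variance tends to $v_2$ in probability. Its conditional characteristic function therefore tends in probability to that of $\mathcal N(0,v_2)$. It follows that $(\wh\tau-\tau)/\Var(\wh\tau)^{1/2}$ is asymptotically standard normal, which gives the coverage claim.
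\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Kantorovich duality; Villani, 2003, Chapters 1--2]\label{lm:dual}
For probability measures on $[0,1]^k$, $\M(F_1,F_0)$ is the minimum of $F_1\phi+F_0\psi$ over continuous functions with $\phi(x)+\psi(y)\ge\langle x,y\rangle$. Some minimizing pair satisfies $\phi(x)=\max_y\{\langle x,y\rangle-\psi(y)\}$ and $\psi(y)=\max_x\{\langle x,y\rangle-\phi(x)\}$, with maxima over the cube. Both functions then belong to $\K$ up to additive constants.
\end{lemma}

\begin{lemma}\label{lm:classical}
The following results are known.
\begin{enumerate}
\item[(a)] (Hoeffding, 1963.) The expectation of a convex function of the sum of a sample of vectors is no larger without replacement than with replacement. The mean of $n$ draws without replacement from numbers in $[0,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$.
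\item[(b)] (Bronshtein, 1976.) For $1\le j\le k$, the convex functions on $[0,1]^j$ that are bounded by $k$ and 1-Lipschitz in each coordinate have a uniform $\eta$-net of log-cardinality $\lesssim\eta^{-j/2}$.
\item[(c)] (Chaining; Dudley, 1967.) Let $A\subset\mathbb R^T$ lie within distance $r$ of the origin and have covering numbers $\mathcal N(u)$, both in the root-mean-square norm. For independent fair signs $\zeta_i$ and $0<\eta\le r$,
\[
\E\sup_{a\in A}\Big|\sum_i\zeta_ia_i\Big|\lesssim T\eta+\sqrt T\int_\eta^r\sqrt{1+\log\mathcal N(u)}\,du .
\]
\item[(d)] (Massart, 1990.) The Kolmogorov distance $D$ between a distribution on the line and the empirical distribution of $n$ independent draws satisfies $\Pr(D>t)\le2e^{-2nt^2}$.
\item[(e)] (Hoeffding, 1951.) For a uniform random permutation $\pi$, a standardized sum $\sum_ca(c,\pi(c))$ is asymptotically normal if $\max|a|$ is of smaller order than the standard deviation of the sum.
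\end{enumerate}
\end{lemma}

The last lemma is the source of the exponent $2/(k+3)$ in the upper bound. It shows that short increments of convex functions have roughly the entropy of convex functions of one variable fewer.

\begin{lemma}\label{lm:incr}
Let $k\ge2$, let $x_i,y_i\in[0,1]^k$ for $i\le T$, and put $r^2=T^{-1}\sum_i|x_i-y_i|_1^2$. For $0<u\le r$, the set of vectors $(\phi(x_i)-\phi(y_i))_{i\le T}$ with $\phi\in\K$ has root-mean-square covering numbers satisfying
\[
\log\mathcal N(u)\lesssim(r/u)\,u^{-(k-1)/2}.
\]
Consequently, for independent fair signs $\zeta_i$ and every $\eta>0$,
\[
\E\sup_{\phi\in\K}\Big|\sum_i\zeta_i\{\phi(x_i)-\phi(y_i)\}\Big|\lesssim T\eta+\sqrt T\,r^{3/4}\eta^{-(k-2)/4}.
\]
\end{lemma}

\begin{proof}
Let $\delta=1/\lceil2r/u\rceil$. Single out one coordinate and write $x=(s,x')$. For $a\in\{0,\delta,2\delta,\dots,1\}$, put
\[
g_a(x')=\min_{s\in[0,1]}\{\phi(s,x')-as\},\qquad\phi^\delta(s,x')=\max_a\{as+g_a(x')\}.
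\]
Each $g_a$ is convex on $[0,1]^{k-1}$, bounded by $k$, and 1-Lipschitz in each coordinate.

Fix $x'$ and let $s_a$ attain the minimum, taking $s_0=0$ and $s_1=1$. The points $s_a$ are nondecreasing in $a$. At $s_a$, the number $a$ is a subgradient of both $\phi(\cdot,x')$ and $\phi^\delta(\cdot,x')$. So on $[s_a,s_{a+\delta}]$ both functions have slopes in $[a,a+\delta]$. It follows that $\phi-\phi^\delta$ is $\delta$-Lipschitz in $s$.

Replace each $g_a$ by the nearest element of a $u/(4k)$-net from Lemma \ref{lm:classical}(b). These $1+1/\delta$ elements determine $\phi^\delta$ to within $u/(4k)$. They therefore determine the increment of $\phi$ over any step of length $h$ in the chosen coordinate to within $\delta h+u/(2k)$.

Do this for every coordinate, and join $y_i$ to $x_i$ by $k$ coordinate steps. Then $\phi(x_i)-\phi(y_i)$ is determined to within $\delta|x_i-y_i|_1+u/2$. The root mean square of these errors is at most $u$. The logarithm of the number of choices is $\lesssim\delta^{-1}u^{-(k-1)/2}$, which proves the first claim.

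For $\eta\le r$, the second claim follows from Lemma \ref{lm:classical}(c) and
\[
\int_\eta^rr^{1/2}u^{-(k+1)/4}\,du\le4r^{3/4}\eta^{-(k-2)/4}.
\]
For $\eta>r$, the supremum is at most $Tr\le T\eta$.
\end{proof}

\end{document}
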